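# A SHORT PROOF OF CONSISTENCY FOR THE MAXIMUM LIKELIHOOD ESTIMATOR OF A MONOTONE FAILURE RATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that a random sample is drawn from a distribution of which we know only that its failure rate $r$ is increasing. Grenander [3] found the maximum likelihood estimator $\hat r_n$ of $r$. Marshall and Proschan [6], Theorem 4.1, proved that with probability one the limit points of $\hat r_n(t)$ lie between $r(t-)$ and $r(t+)$. In this paper we obtain their theorem, with no added hypothesis, from the strong law of large numbers and one pair of inequalities. The same argument applies to a decreasing failure rate in the interior of the support.

The estimator is a min-max of ratios of failures to time on test. Instead of finding the limits of these ratios, we weight the time on test by the true failure rate. Numerator and denominator then have the same expectation, and the monotonicity of $r$ lets us remove the weight. Earlier proofs, and the ideas taken from them, are discussed in Section 5.

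**2. IFR distributions, and notation.** The words "increasing" and "decreasing" are used in the weak sense. Let the support of $F$ be an interval with endpoints $-\infty\le\alpha\le\beta\le\infty$. Then $F$ has increasing failure rate (IFR) if $R=-\log(1-F)$ is convex on $(-\infty,\beta)$. As in [6], there may be an atom at $\beta$, but nowhere else.

Let $r$ be the right derivative of $R$ on $(-\infty,\beta)$, and put $r=\infty$ on $[\beta,\infty)$. Thus $r$ is increasing and vanishes to the left of $\alpha$. Any other increasing version of the failure rate has the same one-sided limits. A convex function is locally Lipschitz, so on $(-\infty,\beta)$ the function $F=1-e^{-R}$ is the integral of its derivative:

$$
\int_{-\infty}^x r(z)[1-F(z)]\,dz=F(x-),\qquad -\infty\le x\le\beta. \tag{2.1}
$$

The right side is read as $0$ at $-\infty$ and as $1$ at $+\infty$. It is continuous on $[-\infty,\beta]$, even when $\beta$ is an atom.

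Let $\xi_1,\xi_2,\dots$ be independent with distribution $F$. Let $X_1\le\dots\le X_n$ be the first $n$ of them in order, $P_n$ their empirical measure, and $F_n$ its distribution function. Discarding a null set, we assume that the observations lie in the support and that those below $\beta$ are distinct. The time on test per item in an interval $W$ is

$$
T_n(W)=\int_W[1-F_n(z)]\,dz .
$$

A *window* is an interval $[a,b)$ whose endpoints $a<b$ are among $X_1,\dots,X_n$. Both $P_n$ and $T_n$ are positive and finite on each window.

**3. Derivation of the estimator.** The estimator of [3] and [6] is

$$
\hat r_n(x)=\min_{b>x}\ \max_{a\le x}\ \frac{P_n[a,b)}{T_n[a,b)}, \tag{3.1}
$$

where $a$ and $b$ run through the observations. An empty maximum is $0$ and an empty minimum is $\infty$, so $\hat r_n(x)=0$ for $x<X_1$ and $\hat r_n(x)=\infty$ for $x\ge X_n$. This is (3.6) of [6] in another notation. The proof of Theorem 4.1 uses only this formula, and a reader who takes it as the definition may pass to Section 4. For completeness we derive it from the likelihood by the usual variational argument.

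Write $X_1<\dots<X_{m+1}=\dots=X_n$. An increasing failure rate $\rho$ has log likelihood $n\int\log\rho\,dP_n-n\int\rho\,dT_n$. This is unbounded in $\rho(X_n)$, so one maximizes under the restriction $\rho\le M$ and lets $M\to\infty$. The effect is to put $\rho=\infty$ on $[X_n,\infty)$ and to maximize the remaining terms.

These terms do not decrease if $\rho$ is lowered to $0$ before $X_1$, and to $\rho_j=\rho(X_j)$ on $[X_j,X_{j+1})$. We must therefore maximize

$$
\sum_{j=1}^m\{\log\rho_j-n\rho_jT_n[X_j,X_{j+1})\},\qquad 0<\rho_1\le\dots\le\rho_m .
$$

Each summand is strictly concave and tends to $-\infty$ at $0$ and at $\infty$, so there is a unique maximizer. Let $\hat r_n$ denote the resulting step function. We show that it satisfies (3.1).

Multiply $\hat r_n$ by $\lambda>0$ to the left of an observation $b$. This preserves monotonicity for $\lambda\le1$, and for all $\lambda$ near $1$ if $\hat r_n$ jumps at $b$. (It always jumps at $X_1$ and at $X_n$.) Differentiation at $\lambda=1$ gives

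$$
\int_{(-\infty,b)}\hat r_n\,dT_n\le P_n(-\infty,b),\quad\text{with equality if }\hat r_n\text{ jumps at }b. \tag{3.2}
$$

Let $X_1\le x<X_n$, and let $[a^*,b^*)$ be the largest interval containing $x$ on which $\hat r_n$ is constant. For observations $a\le x<b$, subtraction in (3.2) and the monotonicity of $\hat r_n$ yield

$$
\hat r_n(x)\,T_n[a^*,b)\le P_n[a^*,b),\qquad \hat r_n(x)\,T_n[a,b^*)\ge P_n[a,b^*).
$$

So the maximum in (3.1) is at least $\hat r_n(x)$ for every $b$, and at most $\hat r_n(x)$ for $b=b^*$. This proves (3.1).

**4. Consistency.**

THEOREM 4.1 (Marshall and Proschan). *If $F$ is IFR, then with probability one, for all real $t_0$,*

$$
r(t_0-)\le\liminf\hat r_n(t_0)\le\limsup\hat r_n(t_0)\le r(t_0+). \tag{4.1}
$$

PROOF. For $x\in[-\infty,\beta]$, the quantities

$$
P_n(-\infty,x)\qquad\text{and}\qquad\int_{-\infty}^x r\,dT_n=\frac1n\sum_{i=1}^n\int_{-\infty}^x r(z)\,1\{z<\xi_i\}\,dz
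$$

are averages of independent, identically distributed, nonnegative variables. By (2.1), both have mean $F(x-)$. For each integer $k\ge1$, apply the strong law on a finite grid from $-\infty$ to $\beta$, between consecutive points of which $F(x-)$ rises by less than $1/k$. Since both averages increase with $x$, it follows that with probability one both converge to $F(x-)$ uniformly. Fix such an outcome. Taking differences, we have

$$
\epsilon_n=\max_{\text{windows }W}\Big|\int_W r\,dT_n-P_n(W)\Big|\to0. \tag{4.2}
$$

It suffices to show that whenever $s<t$,

$$
\limsup\hat r_n(s)\le r(t),\qquad\liminf\hat r_n(t)\ge r(s), \tag{4.3}
$$

for we may then let $t\downarrow s=t_0$ in the first inequality and $s\uparrow t=t_0$ in the second. If $t\le\alpha$, then $r(s)=\hat r_n(s)=0$. If $t\ge\beta$, then $r(t)=\hat r_n(t)=\infty$. In either case (4.3) holds.

Otherwise $F(t)>F(s)$. For large $n$, let $a_n$ and $b_n$ be the smallest and largest observations in $[s,t)$. Then $P_n[a_n,b_n)=P_n[s,t)-1/n\to F(t)-F(s)$, so $\delta_n=\epsilon_n/P_n[a_n,b_n)\to0$. Every window $W$ containing $[a_n,b_n)$ satisfies

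$$
(1-\delta_n)P_n(W)\le\int_W r\,dT_n\le(1+\delta_n)P_n(W). \tag{4.4}
$$

In formula (3.1) for $\hat r_n(s)$, take $b=b_n$. The windows that remain contain $[a_n,b_n)$, and $r\le r(t)$ on them. In the formula for $\hat r_n(t)$, take $a=a_n$. The windows that remain contain $[a_n,b_n)$, and $r\ge r(s)$ on them. Hence, once $\delta_n<1$, (4.4) gives

$$
\hat r_n(s)\le\frac{r(t)}{1-\delta_n},\qquad\hat r_n(t)\ge\frac{r(s)}{1+\delta_n},
$$

and (4.3) follows. ||

The estimator of $F$ is $\hat F_n(t)=1-\exp[-\int_{-\infty}^t\hat r_n(z)\,dz]$ for $t<X_n$, with $\hat F_n(t)=1$ for $t\ge X_n$. Its consistency follows as in [6], except that (3.2) supplies the bound on the left tail at once.

COROLLARY 4.2. *If $F$ is IFR, then with probability one $\hat F_n(t)\to F(t)$ for all $t$.*

PROOF. For $t\ge\beta$ both sides equal $1$. Let $-\infty<x<t<\beta$, so that $t<X_n$ for large $n$. By Theorem 4.1, $\hat r_n\to r$ on $[x,t]$ outside a countable set, and the bound $\hat r_n(t)$ for $\hat r_n$ on $[x,t]$ has finite upper limit. Therefore $\int_x^t\hat r_n(z)\,dz\to R(t)-R(x)$. By (3.2), with $b$ the first observation beyond $x$,

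$$
0\le\int_{-\infty}^x\hat r_n(z)\,dz\le\frac{F_n(x)}{1-F_n(x)}\to\frac{F(x)}{1-F(x)}.
$$

Now let $x\to-\infty$. ||

Independence was used only for the strong law and to exclude ties. By the ergodic theorem, both results therefore hold for any stationary ergodic sequence with IFR marginal distribution and no ties below $\beta$.

**5. Comparison with earlier proofs.** The proof in [6] transforms the sample into independent exponential spacings. These change with $n$, and the sums involved have random limits. Almost sure convergence is then obtained by localizing the limits and applying a generalized Hájek–Rényi inequality, a fourth moment calculation and the Borel–Cantelli lemma. None of these steps occurs above. We keep from [6] the device of fixing one endpoint in the min-max formula. That device, combined with a bound over all windows, is also standard in isotonic regression; see Yang and Barber [9], Section 4.3.

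The now customary proof uses the total time on test and convex minorants. See Barlow and van Zwet [2], Robertson, Wright and Dykstra [7], and, in more general models, Lopuhaä and Nane [5] and Westling and Carone [8]. This is the closest earlier work. It starts from uniform convergence of the failure count and of the unweighted time on test, a step comparable to our first paragraph. It then transfers the convergence to the graph of one against the other, passes to convex minorants by Marshall's lemma, passes from convex functions to their slopes, and returns to the original time scale. Here (4.4) replaces those four steps.

The weight $r$ also removes all work on the tails. Unweighted time on test, counted from $X_1$, diverges when $\alpha=-\infty$, and its convergence at the right end requires a proof that $1-F$ is integrable there. The weighted measure has expected total mass $F(\beta-)\le1$ by (2.1). Thus no moment, truncation or finite origin is needed. That $r\,dT_n$ and $dP_n$ have the same expectation below $\beta$ is well known: it is the simplest consequence of the compensator identity for counting processes (Aalen [1]).

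For convex failure rates, Jankowski and Wellner [4], Theorem 3.1, argue directly from the likelihood. They use the strong law for the total mass $\int r\,dT_n$, and their Lemma 2.2 contains an analogue of (3.2). They then extract convergent subsequences of estimators and identify the limit by Fatou's lemma, applied with varying measures. Using the weighted measure on every window makes both the selection and the identification unnecessary. The ingredients of our proof are thus familiar, and our contribution is the short route from them to the full theorem.

Marshall and Proschan suggest, after their formula (3.7), that a proof might be based on the Glivenko–Cantelli theorem. Section 4 carries out a form of this suggestion, but uniform convergence of $F_n$ is not by itself sufficient. Taking $b=X_n$ in (3.1) gives $\hat r_n(x)\le n/(X_n-x)$ for $x<X_n$. Moving the largest observation beyond $n^2$ therefore forces $\hat r_n(x)\to0$, although it changes $F_n$ by at most $1/n$. The second average in the proof rules this out.

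**6. Decreasing failure rate.** Let $F$ have support $[\alpha,\infty)$ with $\alpha$ finite, and let $R$ be concave there. Then $F$ has decreasing failure rate (DFR). It may have an atom at $\alpha$, and its mean may be infinite. Let $r$ be the right derivative of $R$ on $(\alpha,\infty)$. For $X_1<x\le X_n$, the estimator of [6], Section 6, is

$$
\hat r_n(x)=\max_{b\ge x}\ \min_{a<x}\ \frac{P_n(a,b]}{T_n(a,b]}, \tag{6.1}
$$

where $a$ and $b$ run through the observations, together with $\alpha$ if it is known. With probability one, each $x>\alpha$ lies in $(X_1,X_n]$ for large $n$.

THEOREM 6.1. *If $F$ is DFR and $\hat r_n$ is given by (6.1), then with probability one, for all $t_0>\alpha$,*

$$
r(t_0+)\le\liminf\hat r_n(t_0)\le\limsup\hat r_n(t_0)\le r(t_0-).
$$

PROOF. The averages $P_n(\alpha,x]$ and $\int_\alpha^x r\,dT_n$ increase with $x$ and have the common mean $F(x)-F(\alpha)$, which is continuous on $[\alpha,\infty]$. As before, (4.2) holds with probability one, the windows now being the intervals $(a,b]$ of (6.1).

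Let $\alpha<s<t$, and let $a_n$ and $b_n$ be the smallest and largest observations in $(s,t]$. Since $P_n(a_n,b_n]\to F(t)-F(s)>0$, (4.4) holds for all windows containing $(a_n,b_n]$, with $\delta_n=\epsilon_n/P_n(a_n,b_n]\to0$. Taking $b=b_n$ in the formula for $\hat r_n(s)$, and $a=a_n$ in that for $\hat r_n(t)$, we obtain for large $n$

$$
\hat r_n(s)\ge\frac{r(t)}{1+\delta_n},\qquad\hat r_n(t)\le\frac{r(s)}{1-\delta_n}.
$$

Let $n\to\infty$. Then let $t\downarrow s=t_0$ in the first inequality and $s\uparrow t=t_0$ in the second. ||
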